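\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IRp}{\mathbb{R}_+}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ii}{\mathbb{I}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\hk}{\widehat{\bm k}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hpen}{\widehat{\mathrm{pen}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the oracle inequality for volatility density
estimation by multiplicative deconvolution}
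\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Brenner Miguel's oracle inequality for a data-driven spectral
cut-off estimator of the stationary density in a bivariate stochastic
volatility model. We prove it for the same estimator under the same
assumptions, with explicit constants and a smaller discretisation term. The
argument applies the inequality $wy\le w\log w+e^y$ at each frequency. The
first summand integrates to at most the penalty, and the second does not
depend on the cut-off. Hoeffding's lemma then suffices, and neither
Talagrand's inequality nor a union bound is needed. The argument also gives
the companion theorem for a general development point $\bm c$ of the Mellin
transform, on the range $c_1,c_2>3/4$ instead of $c_1,c_2>7/8$. An example
shows that a consequence printed with the original inequality must be
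corrected.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the estimation of the stationary density $f_{\bm V}$ of a
hidden volatility process $(\bm V_t)_{t\ge0}$ with values in
$\IRp^2:=(0,\infty)^2$. The data are $\bm Z_\Delta,\dots,\bm Z_{n\Delta}$ for
some $\Delta\in(0,1)$, where
\begin{equation}\label{eq:sde}
dZ_{t,\ell}=\sqrt{V_{t,\ell}}\,dW_{t,\ell},\qquad Z_{0,\ell}=0,\qquad
\ell\in\{1,2\}.
\end{equation}

After taking logarithms of the squared increments, this becomes an additive
deconvolution problem with super smooth errors. Kernel estimators were studied
in \cite{ESZ,ES} and a penalised projection estimator in \cite{CG}. Penalised
deconvolution for general dependent inputs is treated in \cite{CDT}. The
Mellin transform handles multiplicative errors without taking logarithms, see
\cite{BG,BCJ,BMa}. Brenner Miguel \cite{BM} applied it to \eqref{eq:sde} and
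proposed an anisotropic spectral cut-off estimator with a penalised choice of
the cut-off. The main result of that paper, its Theorem~2.3, is an oracle
inequality for this choice.

The only proof known to us is the one in \cite{BM}, which goes through a
general theorem for stationary data \cite[Theorem~4.3]{BM}. It writes the
stochastic error as the supremum of an empirical process, truncates this
process, applies Talagrand's inequality conditionally for every cut-off, and
sums the resulting bounds. Talagrand's inequality also underlies the related
oracle inequalities in \cite{CL,BJS,Sc}. A more elementary analysis was given
by Duval and Kappus \cite{DK}, who apply Hoeffding's inequality to the
empirical characteristic function. Their result concerns independent data and
a different selection rule, and it loses a factor $\log n$ in the variance
term.

Our proof keeps the selection rule of \cite{BM}. At a frequency $\bm t$, the
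squared error caused by the noise is a constant times $w(\bm t)y(\bm t)/n$.
Here $w$ is a deterministic amplification factor, and $\E e^{y(\bm t)}\le2$ by
Hoeffding's lemma. Taking $x=e^y/w$ in $\log x\le x$ gives the Young-type
inequality
\begin{equation}\label{eq:young}
wy\le w\log w+e^y,\qquad w>0,\ y\in\IR .
\end{equation}
The penalty pays for the integral of $w\log w$ over the selected frequencies.
The term $e^y$ is no longer amplified, so we can afford to integrate it over
all admissible frequencies, whichever cut-off was selected. The expectation of
a supremum is therefore never needed. This use of convex duality is familiar
from bounds for data-dependent selection, see \cite{JHW,CR}, but we have not
seen it applied to the amplification factor of a deconvolution problem. We
separate the noise from the hidden process by conditioning, as in \cite{BM}
and, earlier, \cite{CDT}.

The rest of this section describes the model and the assumptions.
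Section~\ref{sec:sv} defines the estimator and states the main theorem.
Section~\ref{sec:ex} shows by an example that the second display of
\cite[Theorem~2.3]{BM}, presented there as a consequence of the oracle
inequality, is false as printed. Section~\ref{sec:gen} states the result for
general stationary data, which the main theorem does not rely on. All proofs
are in Appendix~\ref{sec:app}.

\paragraph*{Stochastic volatility model}
For $j\in\{1,\dots,n\}$ and $\ell\in\{1,2\}$ put
\[
Y_{j,\ell}:=\frac{(Z_{j\Delta,\ell}-Z_{(j-1)\Delta,\ell})^2}{\Delta},\qquad
X_{j,\ell}:=\frac1\Delta\int_{(j-1)\Delta}^{j\Delta}V_{s,\ell}\,ds,\qquad
U_{j,\ell}:=\frac{Y_{j,\ell}}{X_{j,\ell}} .
\]
Under the assumptions below and given $\bm V$, the increments of the two
coordinates of $\bm Z$ are independent centred Gaussian variables with
variances $\Delta X_{j,\ell}$. Hence $\bm Y_j=\bm X_j\bm U_j$ componentwise,
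where the $U_{j,\ell}$ are i.i.d.\ $\chi^2_1$ and independent of $\bm V$. We
write $g$ for the density of $\bm U_1$.

\paragraph*{Assumptions on the volatility process}
We work under the four hypotheses of \cite{BM}.
\begin{enumerate}
\item[$(\mathbf A_0)$] $\bm W$ is a standard Brownian motion in $\IR^2$, and
$\bm W$ and $\bm V$ are independent.
\item[$(\mathbf A_1)$] $\bm V$ is a strictly stationary, ergodic,
time-homogeneous Markov process in $\IRp^2$ with continuous paths, and
$\bm V_0$ has a Lebesgue density $f_{\bm V}$.
\item[$(\mathbf A_2)$] $I_\beta:=\int_0^\infty\beta_{\bm V}(s)\,ds<\infty$,
where $\beta_{\bm V}(s):=\sup_{A\text{ Borel}}|\IP^{(\bm V_0,\bm V_s)}(A)
-(\IP^{\bm V_0}\otimes\IP^{\bm V_s})(A)|$.
\item[$(\mathbf A_3)$] $\sum_{\ell=1}^2\E|\log X_{1,\ell}-\log V_{0,\ell}|
\le\mathfrak c\sqrt\Delta$ for a constant $\mathfrak c>0$.
\end{enumerate}

\section{Stochastic volatility density estimation}\label{sec:sv}

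\paragraph*{Notation and the Mellin transform}
For $\bm x,\bm k\in\IRp^2$ and $\bm u\in\IC^2$ let
$\bm x^{\bm u}:=x_1^{u_1}x_2^{u_2}$ and
$Q_{\bm k}:=[-k_1,k_1]\times[-k_2,k_2]$. We write $\bm1:=(1,1)$,
$\IN:=\{1,2,\dots\}$, $\Ii_A$ for the indicator of $A$, and
$\nu(d\bm t):=d\bm t/(4\pi^2)$ on $\IR^2$. For $\bm c\in\IR^2$ let
$\IL^2_{\bm c}$ be the space of functions on $\IRp^2$ with
$\|h\|_{\bm c}^2:=\int|h(\bm x)|^2\bm x^{2\bm c-\bm1}d\bm x<\infty$. The
substitution $x_\ell=e^{y_\ell}$ turns the Mellin transform
\[
\sM_{\bm c}[h](\bm t):=\int_{\IRp^2}\bm x^{\bm c-\bm1+i\bm t}h(\bm x)\,d\bm x,
\qquad\bm t\in\IR^2,
\]
into a Fourier transform. By Plancherel's theorem it therefore extends to an
isometry from $\IL^2_{\bm c}$ onto $\IL^2(\nu)$. For
$H\in\IL^1(\nu)\cap\IL^2(\nu)$ the inverse is
$\sM_{\bm c}^{-1}[H](\bm x)=\int\bm x^{-\bm c-i\bm t}H(\bm t)\,\nu(d\bm t)$.
If $c_1,c_2>1/2$, then
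\begin{equation}\label{eq:Mg}
\sM_{\bm c}[g](\bm t)=\prod_{\ell=1}^2
\frac{2^{c_\ell-1+it_\ell}\,\Gamma(c_\ell-\frac12+it_\ell)}{\sqrt\pi}\neq0 .
\end{equation}
Since $|\Gamma(\frac12+it)|^2=\pi/\cosh(\pi t)$, we have in particular
\begin{equation}\label{eq:w}
|\sM_{\bm1}[g](\bm t)|^{-2}=\cosh(\pi t_1)\cosh(\pi t_2).
\end{equation}

\paragraph*{Estimation strategy}
Let $\widehat\sM_{\bm c}(\bm t):=n^{-1}\sum_{j=1}^n\bm Y_j^{\bm c-\bm1+i\bm t}$.
The estimator of \cite{BM} with cut-off $\bm k$, and the corresponding
approximation of $f_{\bm V}$, are
\[
\widehat f_{\Delta,\bm k}:=\sM_{\bm1}^{-1}
\big[\Ii_{Q_{\bm k}}\widehat\sM_{\bm1}/\sM_{\bm1}[g]\big],\qquad
f_{\bm V,\bm k}:=\sM_{\bm1}^{-1}\big[\Ii_{Q_{\bm k}}\sM_{\bm1}[f_{\bm V}]\big].
\]

\paragraph*{Data-driven choice of $\bm k$}
The admissible cut-offs are
$\sK_n:=\{\bm k\in\IN^2:e^{\pi(k_1+k_2)}\le n\}$. This set is non-empty
exactly when $n\ge e^{2\pi}$, which we assume. The selection rule is
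\begin{equation}\label{eq:rule}
\hk\in\argmin_{\bm k\in\sK_n}
\big\{-\|\widehat f_{\Delta,\bm k}\|_{\bm1}^2+\pen(\bm k)\big\},\qquad
\pen(\bm k):=\chi\,k_1k_2\,\frac{e^{\pi(k_1+k_2)}}{n},
\end{equation}
with ties broken in any measurable way.

\begin{thm}[Data-driven choice of $\bm k$]\label{thm:main}
Assume $f_{\bm V}\in\IL^2_{\bm1}$ and $(\mathbf A_0)$--$(\mathbf A_3)$. For
every $\chi\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\E\big(\|\widehat f_{\Delta,\hk}-f_{\bm V}\|_{\bm1}^2+\pen(\hk)\big)
\le{}&3\min_{\bm k\in\sK_n}
\big(\|f_{\bm V}-f_{\bm V,\bm k}\|_{\bm1}^2+\pen(\bm k)\big)\\
&+\mathfrak c^2\Delta\log^4n+(2+I_\beta)\frac{\log^2n}{n\Delta}.
\end{split}
\end{equation}
In particular, for $\Delta=\Delta_n:=(\sqrt n\log^2n)^{-1}$,
\begin{equation}\label{eq:balanced}
\E\|\widehat f_{\Delta_n,\hk}-f_{\bm V}\|_{\bm1}^2
\le3\min_{\bm k\in\sK_n}
\big(\|f_{\bm V}-f_{\bm V,\bm k}\|_{\bm1}^2+\pen(\bm k)\big)
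+(\mathfrak c^2+2+I_\beta)\frac{\log^4n}{\sqrt n}.
\end{equation}
\end{thm}

Inequality \eqref{eq:main} implies the oracle inequality of
\cite[Theorem~2.3]{BM}. The latter has unspecified constants, an unspecified
threshold for $\chi$, the larger term $\Delta\log^6n$, and no penalty on the
left. Inequality \eqref{eq:balanced} is the corrected form of the second
display of that theorem.

\section{An example of a volatility process}\label{sec:ex}

In \cite[Theorem~2.3]{BM} the risk bound for $\Delta=\Delta_n$ is printed as
\begin{equation}\label{eq:printed}
C\inf_{\bm k\in\sK_n}\|f_{\bm V}-f_{\bm V,\bm k}\|_{\bm1}^2
+C(\mathfrak c,g,\beta_{\bm V})\frac{\log^4n}{n}.
\end{equation}
Substituting $\Delta_n$ into the oracle inequality does not give this: the
penalty stays inside the infimum, and the denominator is $\sqrt n$. The
comment closing \cite[Section~3.1]{BM} does use $\sqrt n$. The next example
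shows that \eqref{eq:printed} fails with either denominator.

\paragraph*{A transformed Ornstein--Uhlenbeck process}
Let $\bm O$ be the stationary solution in $\IR^2$ of
$d\bm O_t=-\bm O_t\,dt+\sqrt2\,d\widetilde{\bm W}_t$, where
$\widetilde{\bm W}$ is a standard Brownian motion and $\bm O$ is independent
of $\bm W$. With $\Phi$ the standard normal distribution function, put
$V_{t,\ell}:=-\log\Phi(O_{t,\ell})$. Then $f_{\bm V}(\bm x)=e^{-x_1-x_2}$.

\begin{prop}\label{prop:ex}
This process satisfies the hypotheses of Theorem~\ref{thm:main}, with
$\mathfrak c$ independent of $\Delta$, and
$\min_{\bm k\in\sK_n}\|f_{\bm V}-f_{\bm V,\bm k}\|_{\bm1}^2=O(n^{-1/2}\log n)$.
However, for every $\chi\ge1$ there is $a>0$ such that, for all large $n$,
\[
\E\|\widehat f_{\Delta_n,\hk}-f_{\bm V}\|_{\bm1}^2\ge\frac{a}{n^{1/3}\log n}.
\]
\end{prop}

\section{Multiplicative measurement errors for stationary processes}
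\label{sec:gen}

Now let $(\bm X_j)$ be any strictly stationary sequence in $\IRp^2$ with
marginal density $f$. We observe $\bm Y_j=\bm X_j\bm U_j$ for $j\le n$, where
the $\bm U_j$ are i.i.d.\ with the density $g$ above and independent of
$(\bm X_j)$.

\paragraph*{Estimation strategy}
For a development point $\bm c$ put
\[
\widehat f_{\bm k}:=\sM_{\bm c}^{-1}
\big[\Ii_{Q_{\bm k}}\widehat\sM_{\bm c}/\sM_{\bm c}[g]\big],\quad
f_{\bm k}:=\sM_{\bm c}^{-1}\big[\Ii_{Q_{\bm k}}\sM_{\bm c}[f]\big],\quad
\Lambda_g(\bm k):=\int_{Q_{\bm k}}|\sM_{\bm c}[g]|^{-2}d\nu .
\]
Let $\widehat\sM_{\bm X}(\bm t):=n^{-1}\sum_j\bm X_j^{\bm c-\bm1+i\bm t}$,
$\widehat\mu_{\bm X}:=n^{-1}\sum_j\bm X_j^{2(\bm c-\bm1)}$ and
$\mu_{\bm X}:=\E\widehat\mu_{\bm X}$. Define $\widehat\mu_{\bm Y}$,
$\mu_{\bm Y}$ and $\mu_{\bm U}$ in the same way.

\paragraph*{Data-driven choice of $\bm k$}
Let $\bm K_n:=\lfloor\log n\rfloor\bm1$, and assume that
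$\sK_n':=\{\bm k\in\IN^2:k_1,k_2\le\log n,\ \Lambda_g(\bm k)\le n\}$ is
non-empty. In this setting the rule of \cite{BM} has an estimated penalty:
\[
\hk\in\argmin_{\bm k\in\sK_n'}
\big\{-\|\widehat f_{\bm k}\|_{\bm c}^2+\hpen(\bm k)\big\},\qquad
\hpen(\bm k):=\chi\,\widehat\mu_{\bm Y}\,k_1k_2\frac{\Lambda_g(\bm k)}{n}.
\]

\begin{thm}[General development point]\label{thm:gen}
Let $c_1,c_2>3/4$ and $\E\bm X_1^{4(\bm c-\bm1)}<\infty$. There are constants
$\chi_0$ and $C$, depending only on $\bm c$, such that for all $\chi\ge\chi_0$
\begin{align*}
\E\|\widehat f_{\hk}-h\|_{\bm c}^2\le{}&
3\min_{\bm k\in\sK_n'}\big(\|h-f_{\bm k}\|_{\bm c}^2+\E\,\hpen(\bm k)\big)
+\int_{Q_{\bm K_n}}\Var(\widehat\sM_{\bm X}(\bm t))\,d\bm t\\
&+\frac{C\log^2n}{\mu_{\bm X}}
\bigg(\frac{\E\bm X_1^{4(\bm c-\bm1)}}{n}+\Var(\widehat\mu_{\bm X})\bigg).
\end{align*}
This holds for $h=f_{\bm K_n}$ and, if $f\in\IL^2_{\bm c}$, also for $h=f$.
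\end{thm}

\begin{rem}
Theorem~\ref{thm:gen} contains both inequalities of \cite[Theorem~4.3]{BM}.
That theorem assumes $\E\bm Y_1^{4(\bm c-\bm1)}<\infty$, which is equivalent
to our moment condition together with $c_1,c_2>7/8$. Our condition
$c_1,c_2>3/4$ says only that $\mu_{\bm U}<\infty$.
\end{rem}

\section{Appendix}\label{sec:app}

\subsection{Useful inequalities}

We use Hoeffding's lemma \cite{Ho}: if a real random variable $\xi$ satisfies
$|\xi|\le a$, then $\E e^{\xi-\E\xi}\le e^{a^2/2}$. The next statement follows
from it by the standard device of Gaussian averaging, compare \cite{PKL}.

\begin{lem}\label{lem:exp}
Let $\zeta_1,\dots,\zeta_n$ be independent complex random variables with
$|\zeta_j|\le a_j$, and let $v>0$ satisfy $\sum_ja_j^2\le v$. Then
$S:=\sum_j(\zeta_j-\E\zeta_j)$ satisfies $\E e^{|S|^2/(4v)}\le2$.
\end{lem}

\begin{proof}
Identify $\IC$ with $\IR^2$, and let $G$ be an independent standard Gaussian
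vector in $\IR^2$. Applying Hoeffding's lemma to each summand, conditionally
on $G$, gives
\[
\E e^{|S|^2/(4v)}=\E e^{\langle G,S\rangle/\sqrt{2v}}\le\E e^{|G|^2/4}=2 .
\qedhere
\]
\end{proof}

The second lemma is deterministic. It is a variant of the usual first step in
model selection, see for instance \cite[(2.12)]{BJS}.

\begin{lem}\label{lem:det}
Let $\phi\in\IL^2(\nu)$, let $\widehat\phi:\IR^2\to\IC$ be continuous, and let
$A,B\subset\IR^2$ be bounded Borel sets. If $p_A,p_B\in\IR$ satisfy
$p_A-\int_A|\widehat\phi|^2d\nu\le p_B-\int_B|\widehat\phi|^2d\nu$, then
\[
\int|\widehat\phi\,\Ii_A-\phi|^2d\nu+2p_A
\le3\int_{B^c}|\phi|^2d\nu+2p_B+7\int_{A\cup B}|\widehat\phi-\phi|^2d\nu .
\]
\end{lem}

\begin{proof}
It suffices to integrate the pointwise inequality
\[
|\widehat\phi\,\Ii_A-\phi|^2+2|\widehat\phi|^2(\Ii_A-\Ii_B)
\le3|\phi|^2\,\Ii_{B^c}+7|\widehat\phi-\phi|^2\,\Ii_{A\cup B}.
\]
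This is trivial where $\Ii_A=\Ii_B$. On $B\setminus A$ it follows from
$|\phi|^2\le2|\widehat\phi|^2+2|\widehat\phi-\phi|^2$, and on $A\setminus B$
from $|\widehat\phi|^2\le\frac32|\phi|^2+3|\widehat\phi-\phi|^2$.
\end{proof}

\subsection{Proof of Section \ref{sec:sv}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\phi:=\sM_{\bm1}[f_{\bm V}]$,
$\widehat\phi:=\widehat\sM_{\bm1}/\sM_{\bm1}[g]$,
$w:=|\sM_{\bm1}[g]|^{-2}$ and
\[
S(\bm t):=\sum_{j=1}^n
\big(\bm Y_j^{i\bm t}-\sM_{\bm1}[g](\bm t)\bm X_j^{i\bm t}\big),\qquad
\eta(\bm t):=\frac1n\sum_{j=1}^n\bm X_j^{i\bm t}-\phi(\bm t).
\]
Every $Q_{\bm k}$ with $\bm k\in\sK_n$ lies in $Q:=[-L,L]^2$, where
$L:=\pi^{-1}\log n$.

\emph{Step 1: a pathwise bound.}
We have $\widehat\phi-\phi=S/(n\sM_{\bm1}[g])+\eta$. Hence \eqref{eq:young}
with $y=|S|^2/(4n)$ yields, at every frequency,
\begin{equation}\label{eq:key}
|\widehat\phi-\phi|^2\le\frac{2w|S|^2}{n^2}+2|\eta|^2\le\frac8n\,w\log w+R,
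\qquad R:=\frac8n\,e^{|S|^2/(4n)}+2|\eta|^2 .
\end{equation}
Let $\bm k\in\sK_n$. By \eqref{eq:w} we have
$0\le\log w\le\pi(k_1+k_2)\le2\pi k_1k_2$ on $Q_{\bm k}$, and
$\int_{Q_{\bm k}}w\,d\nu=\pi^{-4}\sinh(\pi k_1)\sinh(\pi k_2)$. Therefore
\begin{equation}\label{eq:pay}
7\int_{Q_{\bm k}}\frac8n\,w\log w\,d\nu
\le\frac{28}{\pi^3}\,k_1k_2\frac{e^{\pi(k_1+k_2)}}n\le\pen(\bm k).
\end{equation}
By \eqref{eq:rule} and Plancherel's theorem, Lemma~\ref{lem:det} applies with
$A=Q_{\hk}$, $B=Q_{\bm k}$, $p_A=\pen(\hk)$ and $p_B=\pen(\bm k)$. By
\eqref{eq:key} and \eqref{eq:pay}, its last term is at most
$\pen(\hk)+\pen(\bm k)+7\int_QR\,d\nu$. Thus
\begin{equation}\label{eq:path}
\|\widehat f_{\Delta,\hk}-f_{\bm V}\|_{\bm1}^2+\pen(\hk)
\le3\|f_{\bm V}-f_{\bm V,\bm k}\|_{\bm1}^2+3\,\pen(\bm k)+7\int_QR\,d\nu .
\end{equation}
The right-hand side does not involve $\hk$, so it remains to bound
$\E R(\bm t)$ for a fixed $\bm t\in Q$.

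\emph{Step 2: the expectation at one frequency.}
Given $\bm V$, the variables $\bm Y_j^{i\bm t}$ are independent, have modulus
one and have means $\sM_{\bm1}[g](\bm t)\bm X_j^{i\bm t}$.
Lemma~\ref{lem:exp} with $v=n$ gives $\E e^{|S(\bm t)|^2/(4n)}\le2$.

For the mean of $\eta$, the bound $|e^{ia}-e^{ib}|\le|a-b|$ and
$(\mathbf A_3)$ give
\[
|\E\eta(\bm t)|=|\E(\bm X_1^{i\bm t}-\bm V_0^{i\bm t})|
\le L\mathfrak c\sqrt\Delta .
\]
For its variance, put $\gamma_r:=\Cov(\bm X_1^{i\bm t},\bm X_{r+1}^{i\bm t})$,
so that $|\gamma_r|\le1$. Let $r\ge2$ and $(r-2)\Delta<s<(r-1)\Delta$. Then
$\bm X_1$ depends only on the path of $\bm V$ up to time $\Delta$, and
$\bm X_{r+1}$ only on the path after time $\Delta+s$. By the Markov property,
\[
\gamma_r=\Cov\big(\E(\bm X_1^{i\bm t}\mid\bm V_\Delta),\,
\E(\bm X_{r+1}^{i\bm t}\mid\bm V_{\Delta+s})\big).
\]
By stationarity, this is the integral of a function of modulus at most one
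against $\IP^{(\bm V_0,\bm V_s)}-\IP^{\bm V_0}\otimes\IP^{\bm V_s}$. Hence
$|\gamma_r|\le2\beta_{\bm V}(s)$. Averaging over $s$ and summing over $r$, we
get
\[
n\Var(\eta(\bm t))\le|\gamma_0|+2\sum_{r\ge1}|\gamma_r|
\le3+\frac{4I_\beta}\Delta .
\]
Since $7\nu(Q)=7\pi^{-4}\log^2n\le\frac1{11}\log^2n$ and $\Delta<1$, these
three bounds give
\[
7\int_Q\E R\,d\nu\le\frac{\log^2n}{11}
\Big(\frac{22}n+\frac{8I_\beta}{n\Delta}+2\mathfrak c^2\Delta L^2\Big)
\le(2+I_\beta)\frac{\log^2n}{n\Delta}+\mathfrak c^2\Delta\log^4n .
\]
Taking expectations in \eqref{eq:path} and minimising over $\bm k$ proves
\eqref{eq:main}. Substituting $\Delta=\Delta_n$ gives \eqref{eq:balanced}.
\end{proof}

\subsection{Proof of Section \ref{sec:ex}}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Clearly $f_{\bm V}\in\IL^2_{\bm1}$ and $(\mathbf A_0)$ holds. The map
$-\log\Phi:\IR\to\IRp$ is a homeomorphism, so $\bm V$ inherits $(\mathbf A_1)$
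and its mixing coefficients from $\bm O$. The Kullback--Leibler divergence of
the Gaussian law of $(\bm O_0,\bm O_s)$ from the product of its marginals is
$-\log(1-e^{-2s})$. Pinsker's inequality gives
$\beta_{\bm V}(s)^2\le-\frac12\log(1-e^{-2s})$, and $(\mathbf A_2)$ follows.

For $(\mathbf A_3)$ let $\psi:=\log(-\log\Phi)$. Since $-\log\Phi\ge1-\Phi$,
the asymptotics of Mills' ratio give
\[
|\psi'(x)|\le\frac{\Phi'(x)}{\Phi(x)(1-\Phi(x))}\le C(1+|x|).
\]
Put $\delta:=\sup_{s\le\Delta}|O_{s,\ell}-O_{0,\ell}|$. The equation for
$\bm O$ and Doob's inequality give
$\E\delta^2\le2\Delta^2+16\Delta\le18\Delta$. By continuity,
$X_{1,\ell}=V_{s,\ell}$ for some random $s\in[0,\Delta]$. Hence
$|\log X_{1,\ell}-\log V_{0,\ell}|\le C(1+|O_{0,\ell}|+\delta)\delta$, and the
Cauchy--Schwarz inequality yields $(\mathbf A_3)$.

Next, $|\sM_{\bm1}[f_{\bm V}](\bm t)|^2=\prod_\ell|\Gamma(1+it_\ell)|^2
=\prod_\ell\pi t_\ell/\sinh(\pi t_\ell)$, and
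$e^{-x}\le x/\sinh x\le(1+2x)e^{-x}$ for $x>0$. So there are numerical
constants $a_1,a_2>0$ such that, for $\bm k\in\IN^2$ and $m:=\min(k_1,k_2)$,
\[
a_1e^{-\pi m}\le b(\bm k):=\|f_{\bm V}-f_{\bm V,\bm k}\|_{\bm1}^2
\le a_2\,m\,e^{-\pi m}.
\]
The choice $k_1=k_2=\lfloor\log(n)/(2\pi)\rfloor$ gives
$\min_{\sK_n}b=O(n^{-1/2}\log n)$. The choice
$k_1=k_2=\lfloor\log(n)/(3\pi)\rfloor$ in \eqref{eq:main}, with
$\Delta=\Delta_n$, gives $\E\,\pen(\hk)=O(n^{-1/3}\log^2n)$. Finally, the loss
is at least $b(\hk)$ by Plancherel's theorem, and
$e^{2\pi m}\le n\,\pen(\bm k)$ for every $\bm k\in\IN^2$. By Jensen's
inequality,
\[
\E\|\widehat f_{\Delta_n,\hk}-f_{\bm V}\|_{\bm1}^2
\ge a_1\E\big[(n\,\pen(\hk))^{-1/2}\big]
\ge a_1\big(n\,\E\,\pen(\hk)\big)^{-1/2}\ge\frac a{n^{1/3}\log n}.\qedhere
\]
\end{proof}

\subsection{Proof of Section \ref{sec:gen}}

For $\bm c\ne\bm1$ the summands of $\widehat\sM_{\bm c}$ are unbounded. We
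transfer Lemma~\ref{lem:exp} to this case by symmetrisation, following an idea
of Panchenko \cite{Pa}.

\begin{lem}\label{lem:self}
Let $\zeta_1,\dots,\zeta_n$ be independent square integrable random variables
with values in $\IC\setminus\{0\}$. Put $S:=\sum_j(\zeta_j-\E\zeta_j)$ and
$T:=\sum_j(|\zeta_j|^2+\E|\zeta_j|^2)$. Then
$\E\big(Te^{|S|^2/(8T)}\big)\le2\,\E T$.
\end{lem}

\begin{proof}
The function
$\Psi(z,s):=se^{|z|^2/(8s)}=\sup_{u>0}\{u|z|^2/8+s(u-u\log u)\}$ is convex on
$\IC\times\IRp$. Let $(\zeta_j')$ be an independent copy of $(\zeta_j)$, let
$(\varepsilon_j)$ be independent uniform signs, and put
$T':=\sum_j(|\zeta_j|^2+|\zeta_j'|^2)$. Then
\[
\E\Psi(S,T)\le\E\Psi\Big(\sum_j(\zeta_j-\zeta_j'),T'\Big)
=\E\Psi\Big(\sum_j\varepsilon_j(\zeta_j-\zeta_j'),T'\Big)\le2\,\E T'=2\,\E T .
\]
The first step is Jensen's inequality given $(\zeta_j)$. The second holds
because exchanging $\zeta_j$ and $\zeta_j'$ changes neither the joint law nor
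$T'$. The third is Lemma~\ref{lem:exp} with $v=2T'$, applied conditionally on
all $\zeta_j$ and $\zeta_j'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Put $Q:=Q_{\bm K_n}$, $\phi:=\sM_{\bm c}[h]$,
$\widehat\phi:=\widehat\sM_{\bm c}/\sM_{\bm c}[g]$ and
$w:=|\sM_{\bm c}[g]|^{-2}$. For both choices of $h$ we have
$\phi=\E\widehat\sM_{\bm X}$ on $Q$. Apply Lemma~\ref{lem:self} to
$\zeta_j=\bm Y_j^{\bm c-\bm1+i\bm t}$, conditionally on $(\bm X_j)$. Here
$S=n(\widehat\sM_{\bm c}-\sM_{\bm c}[g]\widehat\sM_{\bm X})$ and $T=n\sigma$,
where $\sigma:=\widehat\mu_{\bm Y}+\mu_{\bm U}\widehat\mu_{\bm X}$ has mean
$2\mu_{\bm U}\mu_{\bm X}$. Inequality \eqref{eq:young} with $y=|S|^2/(8T)$
gives, on $Q$,
\[
|\widehat\phi-\phi|^2\le\frac{16\sigma}n\,w(\log w)_++R,\qquad
R:=\frac{16}{n^2}\,Te^{|S|^2/(8T)}+2|\widehat\sM_{\bm X}-\phi|^2,
\]
and the lemma gives
\begin{equation}\label{eq:ER}
\E R(\bm t)\le\frac{64\mu_{\bm U}\mu_{\bm X}}n
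+2\Var(\widehat\sM_{\bm X}(\bm t)).
\end{equation}
Stirling's formula states that
$|\Gamma(a+it)|\sim\sqrt{2\pi}\,|t|^{a-1/2}e^{-\pi|t|/2}$ as $|t|\to\infty$
\cite[Corollary~1.4.4]{AAR}. So \eqref{eq:Mg} provides
$\lambda=\lambda(\bm c)>0$ with $\log w\le\lambda k_1k_2$ on $Q_{\bm k}$ for
all $\bm k\in\IN^2$. Write $q(\bm k):=k_1k_2\Lambda_g(\bm k)/n$, which is at
most $\log^2n$ on $\sK_n'$. For $\bm k\in\sK_n'$ we obtain
\begin{equation}\label{eq:gen1}
7\int_{Q_{\hk}\cup Q_{\bm k}}|\widehat\phi-\phi|^2d\nu
\le112\lambda\sigma\big(q(\hk)+q(\bm k)\big)+7\int_QR\,d\nu .
\end{equation}

We now compare $\sigma$ with $\widehat\mu_{\bm Y}$. Let
\[
\theta_j:=\min\big(1,\bm U_j^{2(\bm c-\bm1)}\big),\qquad
\kappa:=\E\theta_1>0,\qquad
D:=\frac1n\sum_{j=1}^n\bm X_j^{2(\bm c-\bm1)}(\kappa-2\theta_j).
\]
Then $\kappa\widehat\mu_{\bm X}\le2\widehat\mu_{\bm Y}+D_+$. With
$\chi_0:=112\lambda(1+2\mu_{\bm U}/\kappa)$ it follows that
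$112\lambda\sigma\le\chi_0(\widehat\mu_{\bm Y}+D_+)$. For $\chi\ge\chi_0$,
Lemma~\ref{lem:det} and \eqref{eq:gen1} therefore give
\begin{equation}\label{eq:gen2}
\|\widehat f_{\hk}-h\|_{\bm c}^2\le3\|h-f_{\bm k}\|_{\bm c}^2+3\,\hpen(\bm k)
+2\chi_0D_+\log^2n+7\int_QR\,d\nu .
\end{equation}
We have $\E D=-\kappa\mu_{\bm X}$, and $(x-a)_+\le x^2/(4a)$ for $a>0$. Take
$x=D-\E D$ and $a=\kappa\mu_{\bm X}$, split the variance by conditioning on
$(\bm X_j)$, and use $\Var(2\theta_1)\le1$. This yields
\begin{equation}\label{eq:ED}
\E D_+\le\frac{\Var(D)}{4\kappa\mu_{\bm X}}\le\frac1{4\kappa\mu_{\bm X}}
\bigg(\kappa^2\Var(\widehat\mu_{\bm X})+\frac{\E\bm X_1^{4(\bm c-\bm1)}}n\bigg).
\end{equation}
Take expectations in \eqref{eq:gen2} and insert \eqref{eq:ER} and
\eqref{eq:ED}. The claim follows because $\nu(Q)\le\log^2n$,
$\mu_{\bm X}^2\le\E\bm X_1^{4(\bm c-\bm1)}$ and $14/(4\pi^2)<1$.
\end{proof}

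\end{document}
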